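# A Short Justification of the Bootstrap Variants of the Akaike Information Criterion for Mixed Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* A short proof is given of the large-sample properties of AICb1 and AICb2, the bootstrap criteria of Shang and Cavanaugh for mixed model selection. Their assumptions are retained, including a fixed interior pseudo-true parameter; their bound on the log likelihood and its derivatives is taken to have moments of some order above two. Under case resampling, both penalty terms are strongly consistent for the bias adjustment and both criteria are asymptotically unbiased, without normality or correct specification. Under parametric and semiparametric bootstrapping, the penalties remain asymptotically equivalent, but the claim that they are consistent for misspecified models is false. The exact condition for consistency and a counterexample are given. The proof rests on one deterministic inequality and two classical facts about averages.

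*Key words:* AIC, bootstrap, Kullback-Leibler information, score statistic

## 1. Introduction

The Akaike (1973) information criterion, AIC, estimates an expected Kullback-Leibler discrepancy by adding a bias adjustment to a measure of fit. For a correctly specified model with $k$ parameters, the adjustment tends to $2k$. For a misspecified model, it tends to twice a trace identified by Takeuchi (1976). The adjustment may also be estimated by the bootstrap, as in Efron (1983, 1986), Ishiguro, Sakamoto, and Kitagawa (1997), and Cavanaugh and Shumway (1997). Shibata (1997) showed that several such estimators are asymptotically equivalent. He related them to Takeuchi's criterion under nonparametric resampling and to AIC under parametric resampling.

Shang and Cavanaugh (2008a), hereafter SC, carried two of these criteria to linear mixed models. Their main result is that the two penalties are asymptotically equivalent and consistent for the bias adjustment, and that the criteria are asymptotically unbiased. Their argument uses a consistency lemma of Shibata and six Taylor expansions, and leaves two difficulties. It passes almost sure limits through expectations without controlling the tails. Also, its equation (A.8) makes a sequence of rank-one matrices converge to an information matrix, which is impossible if the latter has rank two or more.

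We give a shorter argument that is also complete. The bias adjustment and both penalties are built from quantities of one kind: the increase in a function when its minimizer is replaced by the minimizer of a second function. One inequality, valid for every sample, compares all such increases with a score statistic, whose mean is a trace. The remainder depends on only finitely many averages, so a moment bound disposes of it. We need no central limit theorem, empirical process bound, or outside consistency theorem.

This proves the result of SC for case resampling, the scheme with which they define their penalties. They also assert it for parametric and semiparametric bootstrapping under misspecification. There we prove the equivalence and show that consistency can fail.

Several ingredients are familiar. Comparing a likelihood ratio with a score statistic goes back to Rao (1948), and our covering argument to Wald (1949). Quadratic bracketing of a log likelihood is developed by Spokoiny (2012), and deterministic inequalities for M-estimators by Kuchibhotla (2018). Another rigorous route to bootstrap moments combines convergence in distribution with a uniform integrability theorem for the bootstrap estimator; see Kato (2011), who also treats a bootstrap information criterion, and Cheng (2015). Our proof needs neither of these steps.

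Section 2 recalls the criteria, Section 3 states the theorem, and Section 4 gives the counterexample. Section 5 contains closing remarks. The assumptions and the proof are in the Appendix.

## 2. The Model and the Bootstrap Variants

Let $y_1,y_2,\dots$ be independent cases, and let $Y=(y_1,\dots,y_m)$. Each case carries its own design matrices, which may be fixed or random. The candidate model assigns to the $n_i$ responses of case $i$ the density $f(y_i\mid\theta)$ of

$$N(X_i\beta,\;V_i(\theta)),\qquad V_i(\theta)=Z_iDZ_i'+\sigma^2R_i. \tag{2.1}$$

Here $\theta\in\Theta\subset\mathbb R^k$ collects $\beta$, $D$, and $\sigma^2$. The true distribution, with expectation $E_o$, need not have this form.

A bootstrap sample $Y^*=(y_1^*,\dots,y_m^*)$ consists of cases that are independent given the data. Its conditional expectation is denoted by $E_*$.

- The *nonparametric* bootstrap, or case resampling, draws whole cases with replacement.
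- The *parametric* bootstrap keeps the designs and simulates from the fitted model.
- A *semiparametric* bootstrap keeps the designs and adds resampled residuals to the fitted means.

We call a scheme *moment-matched* if it keeps the designs and gives each case its fitted mean and covariance. The parametric bootstrap is moment-matched. So is a semiparametric bootstrap with suitably centered and rescaled residuals (Carpenter, Goldstein, and Rasbash, 2003).

Put

$$\ell(\theta)=-\frac1m\sum_{i=1}^m\log f(y_i\mid\theta),\qquad \ell^*(\theta)=-\frac1m\sum_{i=1}^m\log f(y_i^*\mid\theta),\qquad \ell_o(\theta)=E_o\ell(\theta).$$

Let $\hat\theta$, $\hat\theta^*$, and $\bar\theta$ minimize these three functions over $\Theta$, the first two being chosen measurably. As in SC, the pseudo-true parameter $\bar\theta$ does not depend on $m$.

The expected discrepancy is $\Delta=2mE_o\ell_o(\hat\theta)$. It exceeds the mean of $2m\ell(\hat\theta)$ by the bias adjustment

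$$B=2mE_o\{\ell_o(\hat\theta)-\ell(\hat\theta)\}. \tag{2.2}$$

The two bootstrap estimators of $B$ are

$$\mathrm b_1=2mE_*\{\ell(\hat\theta^*)-\ell^*(\hat\theta^*)\},\qquad \mathrm b_2=4mE_*\{\ell(\hat\theta^*)-\ell(\hat\theta)\}. \tag{2.3}$$

For $j=1,2$, the criterion $\mathrm{AICb}j$ is $2m\ell(\hat\theta)+\mathrm b_j$, with $E_*$ replaced by an average over $W$ independent bootstrap samples. The resulting penalty has conditional mean $\mathrm b_j$ and tends to $\mathrm b_j$ almost surely as $W\to\infty$. In particular, for every $W$,

$$E_oE_*(\mathrm{AICb}j)-\Delta=E_o\mathrm b_j-B. \tag{2.4}$$

## 3. Presentation of Asymptotic Results

Assumptions 1–4 of the Appendix correspond to the four assumptions of SC. In brief, they require:

1. a compact $\Theta$ with $\bar\theta$ in its interior, and a bound $M$ on the log density and its first three derivatives having moments of some order above two;
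2. identifiability of $\bar\theta$ from the data and from the bootstrap sample;
3. the identity $E_*\ell^*(\hat\theta)=\ell(\hat\theta)$ at an interior estimate;
4. a common positive definite limit $\mathcal J$ for $\nabla^2\ell(\bar\theta)$ and $\nabla^2\ell^*(\bar\theta)$, and a limit $\mathcal I$ for the covariance of $\sqrt m\,\nabla\ell(\bar\theta)$.

Define Takeuchi's trace and its bootstrap counterpart by

$$\tau=\operatorname{tr}(\mathcal I\mathcal J^{-1}),\qquad \tau^*=mE_*\{\nabla\ell^*(\hat\theta)'\mathcal J^{-1}\nabla\ell^*(\hat\theta)\}.$$

One part of the theorem uses the following setting for moment-matched schemes. Suppose that $n_i$, $Z_i$, $R_i$, and $R_i^{-1}$ are uniformly bounded and that $\sigma^2>0$ on $\Theta$. Then the log density and its derivatives are quadratic polynomials in the responses and regressors, with bounded coefficients, so we may take $M(y_i)=C(1+|y_i|^2+|X_i|^2)$. If Assumption 1 holds with this $M$, we speak of the *quadratic setting*.

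**Theorem**

*Suppose Assumptions 1–4 hold. As $m\to\infty$, the following are true for $j=1,2$.*

*(a) $B\to2\tau$.*

*(b) Under any bootstrap scheme, $\mathrm b_j=2\tau^*+o(1+\tau^*)$ almost surely.*

*(c) Almost surely, $\tau^*\to\tau$ under the nonparametric bootstrap, and $\tau^*\to k$ under the parametric bootstrap.*

*(d) Suppose the scheme is nonparametric, or is moment-matched in the quadratic setting. If $\tau^*$ tends almost surely to a constant $\tau_B$, then for every $W$,*

$$E_oE_*(\mathrm{AICb}j)-\Delta\to2(\tau_B-\tau).$$

For case resampling, the theorem is the result of SC: $\mathrm b_1$, $\mathrm b_2$, and $B$ share the limit $2\tau$, and both criteria are asymptotically unbiased. Normality and correct specification play no part.

For every scheme, (b) gives the asymptotic equivalence of the penalties. It takes the ratio form $\mathrm b_1=\mathrm b_2(1+o(1))$ whenever $\liminf\tau^*>0$. This always holds for the parametric bootstrap, and it holds for case resampling unless $\mathcal I=0$, when both penalties tend to zero.

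By (a) and (b), the penalties are strongly consistent if and only if $\tau^*\to\tau$ almost surely. For the parametric bootstrap, this condition is $\tau=k$. It holds when the candidate family contains the true distribution, since then $\mathcal I=\mathcal J$.

## 4. Description of a Counterexample

We use the covariance structure of the simulations in SC. Let the cases be independent $N(\beta_o\mathbf 1,V_o)$ vectors of length three, with $V_o=2\,\mathbf 1\mathbf 1'+I$. Let the candidate be $N(\beta\mathbf 1,\sigma^2I)$, which omits the random effect. Then $k=2$ and $\bar\theta=(\beta_o,3)'$. Take $\Theta$ to be a small closed ball about $\bar\theta$, and use the parametric bootstrap.

Almost surely, for large $m$, $\hat\theta$ consists of the mean and variance of the $3m$ pooled responses, and $\hat\theta\to\bar\theta$. By a fourth moment bound and the Borel-Cantelli lemma, the average over the bootstrap cases of any continuous function of polynomial growth converges almost surely to its mean under $N(\beta_o\mathbf 1,3I)$. The likelihood involves only the first two pooled moments. Hence $\ell$ and $\ell^*$ both converge to $\ell_o$, uniformly on $\Theta$ together with their derivatives, and Assumptions 2 and 4 hold. Assumption 1 holds in the quadratic setting, and Assumption 3 is the likelihood equation for $\sigma^2$.

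Since $\mathbf 1'V_o\mathbf 1=21$ and $\operatorname{tr}V_o^2=51$, we have

$$\mathcal J=\operatorname{diag}\Big(1,\frac16\Big),\qquad \mathcal I=\operatorname{diag}\Big(\frac{21}{3^2},\frac{2\cdot51}{4\cdot3^4}\Big),\qquad \tau=\frac73+\frac{17}9=\frac{38}9.$$

Thus $B\to76/9$, whereas $\mathrm b_1$ and $\mathrm b_2$ tend to $4$. Both criteria have asymptotic bias $-40/9$.

Consistency also fails for the semiparametric bootstrap that resamples the $3m$ residuals singly. Here $Y^*$ consists of independent draws from the pooled responses, whose empirical distribution converges, with all its moments, to $N(\beta_o,3)$. The assumptions follow as before, with $E_*\ell^*=\ell$. The bootstrap covariance of $\sqrt m\,\nabla\ell^*(\hat\theta)$ tends to $\mathcal J$, so $\tau^*\to2$ and again $\mathrm b_j\to4$.

## 5. Conclusion and Further Directions

Under Assumptions 1–4, the bias adjustment and the two penalties are each asymptotically twice the mean of a score statistic. A bootstrap scheme is therefore consistent exactly when it reproduces that mean. Case resampling does so, while a scheme that imposes the candidate's covariance structure may not.

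The theorem does not cover a variance component on the boundary of $\Theta$, or a dimension $k$ that grows with $m$. It also takes $\bar\theta$ to be fixed, as it is for identically distributed cases or for correctly specified means and covariances. The remark closing the Appendix describes the effect of letting it vary.

## Appendix

We state the assumptions, prove two lemmas, and deduce the theorem. Derivatives are measured in operator norm, and $C$ denotes a constant that does not depend on $m$.

We use two classical facts about the average $\bar\xi$ of independent random vectors $\xi_1,\dots,\xi_m$ (see Chow and Teicher, 1997). The *strong law* states that $\bar\xi-E\bar\xi\to0$ almost surely if $\sup_iE|\xi_i|^p<\infty$ for some $p>1$. The Marcinkiewicz-Zygmund inequality gives, for $r\ge2$,

$$E|\bar\xi-E\bar\xi|^r\le Cm^{-r/2}\cdot\frac1m\sum_{i=1}^mE|\xi_i|^r, \tag{A.1}$$

where $C$ depends only on $r$ and the dimension.

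### Assumption 1

(i) $\Theta$ is compact, and $\bar\theta$ is an interior point that minimizes $\ell_o$ for all large $m$.

(ii) On an open set $\mathcal O\supset\Theta$, $\log f(y\mid\theta)$ has three continuous derivatives in $\theta$. It and these derivatives are bounded there by $M(y)\ge1$.

(iii) For some $r>2$ and $\mu<\infty$, we have $E_oM(y_i)^r\le\mu$ for all $i$. Moreover, $\mu^*=m^{-1}\sum_iE_*M(y_i^*)^r$ satisfies $E_o\mu^*\le\mu$ and $\limsup\mu^*\le\mu$ almost surely.

SC assume boundedness without saying how the bound depends on the data, and (iii) is our reading of that assumption. It allows a constant bound, and it also allows Gaussian responses, which a constant bound would exclude. Some integrability is unavoidable, since $\mathcal I$ involves second moments of the score.

For case resampling, and for the parametric bootstrap with quadratic $M$, we have $\mu^*\le Cm^{-1}\sum_iM(y_i)^r$. The second sentence of (iii) then follows from the first by the strong law, after lowering $r$ slightly and enlarging $\mu$.

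### Assumption 2

For each $\theta\ne\bar\theta$ in $\Theta$ there is a constant $c(\theta)>0$ such that, almost surely,

$$\liminf\{\ell(\theta)-\ell(\bar\theta)\}\ge c(\theta),\qquad \liminf\{\ell^*(\theta)-\ell^*(\bar\theta)\}\ge c(\theta).$$

This is the pointwise consequence of the corresponding assumption of SC, which concerns infima over neighborhoods of $\theta$.

### Assumption 3

$E_*\ell^*(\hat\theta)=\ell(\hat\theta)$ whenever $\hat\theta$ is interior to $\Theta$.

This is automatic under case resampling. For other schemes, see Shang and Cavanaugh (2008b).

### Assumption 4

$\nabla^2\ell(\bar\theta)$ and $\nabla^2\ell^*(\bar\theta)$ converge almost surely to the same positive definite matrix $\mathcal J$, and the limit $\mathcal I=\lim mE_o\{\nabla\ell(\bar\theta)\nabla\ell(\bar\theta)'\}$ exists.

SC require convergence of the Hessians at every $\theta$, and introduce $\mathcal I$ in the course of their proof.

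We now begin the proof. A linear change of parameter leaves $B$, $\mathrm b_j$, $\tau$, and $\tau^*$ unchanged and alters $M$ only by a constant factor. We may therefore take $\mathcal J=I$.

Each of the functions $w=\ell,\ell^*,\ell_o$ is bounded on $\mathcal O$, together with its first three derivatives, by a number $M_w\ge1$:

$$M_\ell=\frac1m\sum_iM(y_i),\qquad M_{\ell^*}=\frac1m\sum_iM(y_i^*),\qquad M_{\ell_o}=E_oM_\ell.$$

Put $K=\mu+1$. Fix $\varepsilon\in(0,1/4]$ so small that the open ball $U$ of radius $\varepsilon/K$ about $\bar\theta$ lies in $\Theta$; constants $C$ may depend on $\varepsilon$. Cover the compact set $\Theta\setminus U$ by finitely many open balls inside $\mathcal O$, with centers $\theta$ in a set $F\subset\Theta\setminus U$ and radii at most $c(\theta)/(2K)$. Call $w$ *regular* if

$$M_w<K,\qquad \|\nabla^2w(\bar\theta)-I\|<\varepsilon,\qquad w(\theta)-w(\bar\theta)>c(\theta)/2\quad(\theta\in F). \tag{A.2}$$

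A regular $w$ has first and third derivatives bounded by $K$. It therefore exceeds $w(\bar\theta)$ on each covering ball, so its minimizers lie in $U$ and are stationary points. It also satisfies $\|\nabla^2w-I\|\le2\varepsilon$ on $U$.

Define $\rho(w)=0$ if $w$ is regular, and $\rho(w)=M_w^2$ otherwise.

**Lemma 1**

*Let $u$ and $v$ be two of these functions, with minimizers $\theta_u$ and $\theta_v$ over $\Theta$. Put*

$$G_1=2\{u(\theta_v)-u(\theta_u)\},\qquad G_2=2\{v(\theta_u)-v(\theta_v)\},\qquad S=|\nabla v(\theta_u)|^2.$$

*Then*

$$|G_j-S|\le28\varepsilon S+4K^2\{\rho(u)+\rho(v)\},\qquad j=1,2.$$

**Proof:**

Suppose both functions are regular, and let $d=|\theta_u-\theta_v|$. The segment from $\theta_u$ to $\theta_v$ lies in $U$, and $\nabla u(\theta_u)=\nabla v(\theta_v)=0$. Integrating the Hessians along this segment places $G_1$ and $G_2$ between $(1\pm2\varepsilon)d^2$, and $\sqrt S$ between $(1\pm2\varepsilon)d$. Hence $|G_j-S|\le7\varepsilon d^2\le28\varepsilon S$.

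If either function is irregular, then $\rho(u)+\rho(v)\ge1$, and so

$$\max(M_u,M_v)^2\le K^2\{\rho(u)+\rho(v)\}. \tag{A.3}$$

Both $G_j$ and $S$ lie between $0$ and four times the left side of (A.3). ∎

**Lemma 2**

*(i) For all large $m$, $\ell_o$ is regular. Almost surely, the same is true of $\ell$.*

*(ii) $mE_o\rho(\ell)\to0$, and $mE_*\rho(\ell^*)\to0$ almost surely.*

*(iii) For the schemes in part (d) of the theorem, $mE_oE_*\rho(\ell^*)\to0$.*

**Proof:**

Collect $M_w$, $\nabla^2w(\bar\theta)$, and the differences $w(\theta)-w(\bar\theta)$, $\theta\in F$, in a vector $T(w)$. Then $T(\ell)$ and $T(\ell^*)$ are averages over cases of a function bounded by $CM$, and $T(\ell_o)=E_oT(\ell)$.

Say that a vector has *margin* $\delta$ if every vector within distance $\delta$ of it satisfies (A.2). There is a $\delta>0$ such that, almost surely, $T(\ell)$ has margin $2\delta$ for all large $m$, and $T(\ell^*)$ has margin $2\delta$ with conditional probability tending to one. For the first coordinate this follows from $K=\mu+1$, by the strong law and (A.1) respectively. For the other coordinates it follows from Assumptions 2 and 4.

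Let $(w,E)$ be $(\ell,E_o)$, or $(\ell^*,E_*)$ with the data sequence fixed, or $(\ell^*,E_oE_*)$. Suppose that some $t=t_m$, nonrandom under $E$, satisfies

$$E|T(w)-t|^r=O(m^{-r/2}). \tag{A.4}$$

For large $m$, with positive probability, $T(w)$ has margin $2\delta$ and is within $\delta$ of $t$. Hence $t$ has margin $\delta$. An irregular $w$ must then have $|T(w)-t|>\delta$, and consequently

$$M_w\le K+|T(w)-t|\le C|T(w)-t|. \tag{A.5}$$

Since $M_w^2\le M_w^r$, we get $\rho(w)\le C|T(w)-t|^r$. Thus $mE\rho(w)=O(m^{1-r/2})\to0$.

By (A.1), condition (A.4) holds in the first case with $t=T(\ell_o)$, and almost surely in the second with $t=E_*T(\ell^*)$. This proves (i) and (ii).

For (iii), we have $E_*T(\ell^*)=m^{-1}\sum_ih(y_i,\hat\theta)$, where $h(y,\cdot)$ and its Lipschitz constant on $\Theta$ are bounded by $CM(y)$. Indeed, under case resampling $h$ is the summand of $T(\ell)$ and does not involve $\theta$. Under moment matching it is the mean of that quadratic summand when the response has mean $X_i\beta$ and covariance $V_i(\theta)$. With $H=m^{-1}\sum_ih(y_i,\bar\theta)$ and $t=E_oH$, it follows that

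$$|T(\ell^*)-t|\le|T(\ell^*)-E_*T(\ell^*)|+|H-E_oH|+CM_\ell|\hat\theta-\bar\theta|.$$

If $\ell$ is regular, then $M_\ell|\hat\theta-\bar\theta|\le2K|\nabla\ell(\bar\theta)|$. Otherwise, for large $m$, (A.5) and the boundedness of $\Theta$ give $M_\ell|\hat\theta-\bar\theta|\le C|T(\ell)-E_oT(\ell)|$. Since $E_o\nabla\ell(\bar\theta)=0$, we have bounded $|T(\ell^*)-t|$ by four centered averages, and (A.1) gives (A.4). ∎

**Proof of the Theorem:**

In each part we let $m\to\infty$, and then let $\varepsilon\to0$ along a sequence.

*(a)* Take $(u,v)=(\ell_o,\ell)$ in Lemma 1. Since $E_o\ell(\bar\theta)=\ell_o(\bar\theta)$, we have $B=mE_o(G_1+G_2)$. Also $mE_oS=mE_o|\nabla\ell(\bar\theta)|^2\to\tau$. The two lemmas give $\limsup|B-2\tau|\le56\varepsilon\tau$.

*(b)* Take $(u,v)=(\ell,\ell^*)$. Then $mE_*S=\tau^*$, and

$$\mathrm b_2=2mE_*G_1,\qquad \mathrm b_1=mE_*(G_1+G_2)+2m\{\ell(\hat\theta)-E_*\ell^*(\hat\theta)\}.$$

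If $\ell$ is regular, the last term vanishes by Assumption 3. If not, (A.3) bounds its absolute value by $4K^2m\{\rho(\ell)+E_*\rho(\ell^*)\}$. Therefore

$$|\mathrm b_j-2\tau^*|\le56\varepsilon\tau^*+12K^2m\{\rho(\ell)+E_*\rho(\ell^*)\}. \tag{A.6}$$

By Lemma 2, the final term tends to zero almost surely.

*(c)* Lemma 2(i) shows that $\hat\theta\to\bar\theta$ almost surely. Put $s_i(\theta)=\nabla\log f(y_i\mid\theta)$. Once $\hat\theta$ is interior, $\sum_is_i(\hat\theta)=0$, so under case resampling $\tau^*=m^{-1}\sum_i|s_i(\hat\theta)|^2$. For large $m$, replacing $\hat\theta$ by $\bar\theta$ changes this by at most $2|\hat\theta-\bar\theta|\,m^{-1}\sum_iM(y_i)^2$, which tends to zero. The strong law with $p=r/2$ now gives

$$\tau^*=\frac1m\sum_iE_o|s_i(\bar\theta)|^2+o(1)=\tau+\frac1m\sum_i|E_os_i(\bar\theta)|^2+o(1)\quad\text{a.s.} \tag{A.7}$$

Since $\sum_{i\le m}E_os_i(\bar\theta)=0$ for all large $m$, we have $E_os_i(\bar\theta)=0$ for all large $i$. Hence $\tau^*\to\tau$.

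Under the parametric bootstrap, the information identity for model (2.1) gives $\tau^*=\operatorname{tr}E_*\nabla^2\ell^*(\hat\theta)$. Once $\hat\theta\in U$, we have $\|\nabla^2\ell^*(\hat\theta)-I\|\le2\varepsilon+2\rho(\ell^*)$. Lemma 2(ii) then gives $\tau^*\to k$.

*(d)* The vector $E_*\nabla\ell^*(\hat\theta)$ equals $\nabla\ell(\hat\theta)$ under case resampling. It is zero under moment matching, because the score is quadratic in the response and has mean zero under the fitted model. In both cases its squared length is at most $\rho(\ell)$. Splitting $\tau^*$ into a variance and a squared mean gives

$$0\le\tau^*\le(\mu^*)^{2/r}+m\rho(\ell).$$

The first term is bounded in $L^{r/2}$, and the second tends to zero in $L^1$. Thus $\tau^*$ is uniformly integrable, and $E_o\tau^*\to\tau_B$. Taking $E_o$ in (A.6) and using Lemma 2 gives $E_o\mathrm b_j\to2\tau_B$. Part (a) and (2.4) complete the proof. ∎

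**Remark.** With fixed regressors and an underfit mean, the minimizer $\bar\theta_m$ of $\ell_o$ may vary with $m$. Suppose the other assumptions hold at a fixed interior point $\bar\theta$, with $\mathcal I$ defined from the score at $\bar\theta_m$. Lemma 2(i) gives $\bar\theta_m\to\bar\theta$, and the proofs of (a) and (b) apply with $\bar\theta_m$ as the minimizer of $\ell_o$. Formula (A.7) also holds, since $|s_i(\bar\theta_m)-s_i(\bar\theta)|\le M(y_i)|\bar\theta_m-\bar\theta|$ for large $m$. Case resampling is then consistent exactly when $m^{-1}\sum_i|E_os_i(\bar\theta)|^2\to0$.
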